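\documentclass[11pt,reqno]{amsart}

\usepackage{times}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{{\mathbb R}}
\def\om{\omega}
\def\S{\Sigma}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\bb{{\mathbf b}}
\def\bc{{\mathbf c}}
\def\be{{\mathbf e}}
\def\bv{{\mathbf v}}
\def\cC{{\mathcal C}}
\def\cI{{\mathcal I}}
\def\cP{{\mathcal P}}
\def\sfh{{\mathsf h}}
\def\sfu{{\mathsf u}}
\def\sfw{{\mathsf w}}
\def\supp{\operatorname{supp}}

\title{The List-Decoding Capacity of Grain Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, for every error fraction $\tau$, the list-decoding capacity of the grain-error model of Mazumdar, Barg and Kashyap (binary data, non-overlapping grains of length at most two). The capacity is expressed through the leading eigenvalue of an explicit infinite matrix, and it reaches $1/2$ at a threshold $\tau_c\approx 0.1727$. It is also the exact exponent of the best bound on grain-correcting codes that a fractional covering of the error balls can give. In addition we prove, for any number of errors, the two fractional covering bounds conjectured by Kashyap and Z\'emor.
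\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A magnetic recording medium is made of grains, each of which holds a single polarity. When the bit cells are about as small as the grains, one grain may extend over two cells, and one of the two bits written there is then replaced by the other. Mazumdar, Barg and Kashyap \cite{MBK11} proposed a combinatorial model of this effect. A track has $n$ cells, at most $t$ disjoint pairs of adjacent cells share a grain, and in each such pair the first bit overwrites the second. Neither the encoder nor the decoder knows where the pairs are. The basic question is how many bits per cell can be stored when $t=\tau n$. Writing each bit twice gives rate $1/2$ for every $\tau$.

When the decoder must output a single word, the optimal rate $R(\tau)$ has been bounded in \cite{MBK11}, \cite{KZ13}, \cite{SR14}, \cite{SR15}. Sharov and Roth \cite{SR15} showed that $R(\tau)=1/2$ for $\tau\ge 1/8$. To our knowledge, $R(\tau)$ is not known at any $\tau>0$ at which it exceeds $1/2$. The case in which the decoder may output a short list was also raised in \cite{MBK11}, where a random coding lower bound was given and the upper bound was left open.

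Kashyap and Z\'emor \cite{KZ13}, following the work of Kulkarni and Kiyavash \cite{KK12} on deletions, obtained upper bounds from fractional coverings of the error balls. They conjectured that two natural weight functions are fractional coverings for every $t$, and proved this for $t\le 3$. Gabrys, Yaakobi and Dolecek \cite{GYD15} proved the corresponding statement for a model in which grains may overlap. The error balls of that model are larger, so their result does not imply the conjectures. The linear program that defines the best fractional covering was studied further, for a single grain error, in \cite{CK14} and \cite{FVY14}.

In this paper, we find the exact exponential growth rate of that linear program for every $\tau\in(0,\frac12]$, and with it the list-decoding capacity $C(\tau)$. We show that
$$
C(\tau)=\max\Bigl\{\frac12,\ \max_{0<z\le 13/30}\bigl[\log_2\lambda(z)+\tau\log_2 z\bigr]\Bigr\},
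$$
where $\lambda(z)$ is the leading eigenvalue of the matrix \eqref{eq:A} below. We also prove both conjectures of \cite{KZ13}.

The connection between list decoding and fractional packing goes back to Elias \cite{Eli88}. Solving an extremal problem by inverting a kernel, over the range of parameters in which the solution stays positive, is the approach of Muroga \cite{Mur53} to channel capacity and of Gray \cite{Gra70} to the rate-distortion function of Markov sources. What is particular to grain errors is that the inverse has an explicit product form, that a symmetry of the model turns it into a solution of the dual program as well, and that it stays positive far enough to determine the whole capacity curve. For a recent determination of the list-decoding capacity of another error model with memory, namely insertions, see \cite{CDR26}.

Section~\ref{sec:defs} fixes the notation, and Section~\ref{sec:conj} proves the conjectures. In Section~\ref{sec:weighted}, the limit on the number of errors is replaced by a weight $z$ per error. The weighted problem is solved exactly for $z\le 13/30$ in Section~\ref{sec:small}, and bounded for larger $z$ in Section~\ref{sec:large}. These results are combined in Section~\ref{sec:capacity}, and Section~\ref{sec:conclusion} contains some closing comments. The estimates needed in Sections~\ref{sec:small} and~\ref{sec:large} are carried out in two appendices.

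\section{Definitions and Notation}\label{sec:defs}

Our notation mostly follows \cite{KZ13}. Let $\S=\{0,1\}$. A \emph{grain pattern} is a set $E\subseteq\{2,\ldots,n\}$ with no two consecutive elements. It acts on $\x\in\S^n$ by replacing $x_j$ with $x_{j-1}$ for each $j\in E$. The \emph{error ball} $\Phi_t(\x)$ is the set of words produced from $\x$ by patterns with $|E|\le t$.

The \emph{derivative} of $\x$ is $\x'=(x_2',\ldots,x_n')$, where $x'_j=x_{j-1}\oplus x_j$, and $\om(\x')$ is its Hamming weight. A pattern changes $\x$ only at positions in $\supp(\x')$. Write $\cI(\x)$ for the family of grain patterns contained in $\supp(\x')$. Each $\y\in\Phi_t(\x)$ then arises from a unique $E\in\cI(\x)$ with $|E|\le t$, by complementing the positions in $E$. The derivative $\y'$ is obtained from $\x'$ by complementing, for each $j\in E$, position $j$ and (if $j<n$) position $j+1$. We also set $V(m,t)=\sum_{j=0}^t\binom mj$.

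A code $\cC\subseteq\S^n$ is \emph{list-$L$ $t$-grain-correcting} if no word lies in $\Phi_t(\x)$ for more than $L$ codewords $\x$. Let $M(n,t;L)$ be the largest size of such a code, and put $M(n,t)=M(n,t;1)$. For $\tau\in(0,\frac12]$, define
\begin{align*}
R(\tau)&=\limsup_{n\to\infty}\frac1n\log_2M(n,\lceil\tau n\rceil),\\
C(\tau)&=\lim_{L\to\infty}\ \limsup_{n\to\infty}\frac1n\log_2M(n,\lceil\tau n\rceil;L).
\end{align*}
We call $C(\tau)$ the \emph{list-decoding capacity}. If $x_{2i-1}=x_{2i}$ for all $i$, then no pattern changes an even position of $\x$. Hence $M(n,t)\ge 2^{\lfloor n/2\rfloor}$ for every $t$ \cite{MBK11}.

A \emph{fractional covering} is a function $\sfw:\S^n\to\R_+$ such that $\sum_{\y\in\Phi_t(\x)}\sfw(\y)\ge1$ for all $\x$. Its \emph{value} is $|\sfw|=\sum_\y\sfw(\y)$, and $M^*(n,t)$ denotes the least value of a fractional covering. The following standard argument shows that $M^*(n,t)$ governs list decoding.

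\begin{proposition}\label{prop:list}
For all positive integers $n,t,L$,
$$
2^{-n/(L+1)}M^*(n,t)-1\ \le\ M(n,t;L)\ \le\ L\,M^*(n,t).
$$
\end{proposition}

\begin{proof}
For a list-$L$ code $\cC$ and a fractional covering $\sfw$, we have
$$
|\cC|\le\sum_{\x\in\cC}\ \sum_{\y\in\Phi_t(\x)}\sfw(\y)\le L|\sfw|.
$$
Conversely, linear programming duality gives $\sfu:\S^n\to[0,1]$ with $|\sfu|=M^*(n,t)$ and $\sum_{\x:\,\y\in\Phi_t(\x)}\sfu(\x)\le1$ for all $\y$. Select each $\x$ independently with probability $p\,\sfu(\x)$, where $p=2^{-n/(L+1)}$. The expected number of sets of $L+1$ selected words whose balls have a common point is at most $2^np^{L+1}=1$. Deleting one word from each such set leaves a list-$L$ code of expected size at least $p|\sfu|-1$.
\end{proof}

\section{An Upper Bound on $M(n,t)$ for All $t$}\label{sec:conj}

Conjectures~3.1 and~4.1 of \cite{KZ13} assert that $\y\mapsto1/|\Phi_t(\y)|$ and $\y\mapsto1/V(\om(\y'),t)$ are fractional coverings. We deduce them from an inequality for arithmetic means, of the kind suggested in \cite[Section~3.3]{KZ13}. The proof groups pairs of sets by their union and intersection, a device familiar from injective proofs of log-concavity for matchings. The later sections do not depend on this one.

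\begin{lemma}\label{lem:mean}
For all $\x\in\S^n$ and $t\ge1$,
$$
\sum_{\y\in\Phi_t(\x)}V(\om(\y'),t)\le|\Phi_t(\x)|^2 .
$$
\end{lemma}

\begin{proof}
Let $S=\supp(\x')$, and call $j\in S$ \emph{trailing} if $j+1\notin S$. For $E\in\cI(\x)$, let $S_E$ be obtained from $S$ by deleting $j$ and $j+1$ for each non-trailing $j\in E$. The word $\y$ produced by $E$ satisfies $\om(\y')\le|S_E|$. Call a pair of sets \emph{small} if both have size at most $t$. It is enough to show that the small pairs $(E,T)$ with $E\in\cI(\x)$ and $T\subseteq S_E$ are no more numerous than the small pairs in $\cI(\x)^2$.

Divide the pairs $(E,T)$ into classes according to $U=E\cup T$ and $D=E\cap T$, and fix a class. Every $j\in E$ has $j+1\notin U$, so it is the right end of a maximal interval of $U$. Moreover, every element of $D$ is trailing. Let $J_1,\ldots,J_d$ be the maximal intervals of $U$ whose right ends lie in $D$, and let $I_1,\ldots,I_c$ be the other maximal intervals. A pair in the class is determined by which of the right ends of $I_1,\ldots,I_c$ belong to $E$. If $k$ of them do, then $|E|=d+k$ and $|T|=|U|-k$. So the number of small pairs in the class is at most
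\begin{equation}\label{eq:window1}
\sum_{k=|U|-t}^{t-d}\binom ck .
\end{equation}

Let $\tilde D$ be the set of left ends of $J_1,\ldots,J_d$, and let $\tilde U=I_1\cup\cdots\cup I_c\cup\tilde D$. Each $J_i$ runs from its left end to the first trailing element at or after it. Therefore $(\tilde U,\tilde D)$ determines $(U,D)$. We form $2^c$ pairs $(E_1,E_2)\in\cI(\x)^2$ with union $\tilde U$ and intersection $\tilde D$, by placing $\tilde D$ in both sets and dealing the elements of each $I_i$ alternately to the two sets, starting with either one. Different classes give disjoint collections of pairs.

All these pairs have the same total size $m=|\tilde U|+d\le|U|+d$. Suppose that $c_1$ of the intervals $I_i$ have odd length. Then $|E_1|=\frac{m-c_1}2+i$ for exactly $2^{c-c_1}\binom{c_1}i$ of the pairs, so the number of small ones is
\begin{equation}\label{eq:window2}
2^{c-c_1}\sum_{i:\ |i-c_1/2|\le t-m/2}\binom{c_1}{i}.
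\end{equation}
We may assume that the sum in \eqref{eq:window1} is not empty. It runs over at most $2t-m+1$ consecutive integers, while the sum in \eqref{eq:window2} runs over $2t-m+1$ consecutive integers centred at $c_1/2$. By Vandermonde's identity, \eqref{eq:window1} is a total of $2^{c-c_1}$ sums of $\binom{c_1}{i}$, each over at most $2t-m+1$ consecutive values of $i$. By symmetry and unimodality of the binomial coefficients, none of these exceeds the centred sum. Thus \eqref{eq:window1} is at most \eqref{eq:window2}.
\end{proof}

By the Cauchy--Schwarz inequality and the lemma,
$$
\sum_{\y\in\Phi_t(\x)}\frac1{V(\om(\y'),t)}\ \ge\ \frac{|\Phi_t(\x)|^2}{\sum_{\y\in\Phi_t(\x)}V(\om(\y'),t)}\ \ge\ 1 .
$$
Since $|\Phi_t(\y)|\le V(\om(\y'),t)$, both conjectures follow.

\begin{theorem}\label{thm:conj}
For all positive integers $n$ and $t$, the functions $\y\mapsto1/|\Phi_t(\y)|$ and $\y\mapsto1/V(\om(\y'),t)$ are fractional coverings. In particular,
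$$
M(n,t)\ \le\ M^*(n,t)\ \le\ 2\sum_{\om=0}^{n-1}\binom{n-1}{\om}\frac1{V(\om,t)} .
$$
\end{theorem}

\section{Weighted Coverings}\label{sec:weighted}

We now turn to optimal coverings. For $0<z\le1$, put $K_z(\x,\y)=z^{|E|}$ if $\y$ is produced from $\x$ by some $E\in\cI(\x)$, and $K_z(\x,\y)=0$ otherwise. A \emph{$z$-covering} is a function $\sfw:\S^n\to\R_+$ such that
$$
\sum_\y K_z(\x,\y)\,\sfw(\y)\ge1\qquad\text{for all }\x\in\S^n .
$$
Let $Z_n(z)$ be the least value of a $z$-covering; clearly $1\le Z_n(z)\le 2^n$.

A grain pattern never contains the first position, so patterns chosen separately in consecutive blocks combine into a grain pattern for the whole word. The product of $z$-coverings of $\S^m$ and $\S^n$ is therefore a $z$-covering of $\S^{m+n}$. Hence $Z_{m+n}\le Z_mZ_n$, and the limit
$$
F(z)=\lim_{n\to\infty}\frac1n\log_2Z_n(z)
$$
exists. The next result is a form of the Lagrangian duality used in rate-distortion theory.

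\begin{proposition}\label{prop:legendre}
For $\tau\in(0,\frac12]$,
$$
C(\tau)=\lim_{n\to\infty}\frac1n\log_2M^*(n,\lceil\tau n\rceil)=\sup_{0<z\le1}\,[F(z)+\tau\log_2z].
$$
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:list}, only the second equality needs proof. Write $t=\lceil\tau n\rceil$, and let $\Gamma\ge0$ denote the supremum. If $\sfw$ is a fractional covering, then $z^{-t}\sfw$ is a $z$-covering. So $M^*(n,t)\ge z^tZ_n(z)$, and the lower limit is at least $\Gamma$.

For the other direction, fix $\epsilon>0$ and put $\zeta_i=2^{-i\epsilon}$ for $i\ge0$. Choose $m$ such that
\begin{equation}\label{eq:block}
Z_m(\zeta_i)\,\zeta_i^{\tau m}\le2^{m(\Gamma+\epsilon)}\qquad\text{for all }i\ge0 .
\end{equation}
This is possible because \eqref{eq:block} holds for every $m$ when $i\epsilon\tau\ge1$, and holds for all large $m$ for each of the finitely many other $i$. Next choose $k$ with $\zeta_k\le\tau2^{-m-1}$. Let $\sfw_i$ be an optimal $\zeta_i$-covering of $\S^m$. Since $M^*(n+1,t)\le2M^*(n,t)$ and $M^*$ is non-increasing in $t$, we may assume that $n=Nm$, with $N$ large.

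Start from the sequence $(k,\ldots,k)$ of length $N$, and lower its entries by $1$, one at a time in cyclic order, until $(0,\ldots,0)$ is reached. This gives a list of $kN+1$ sequences $\sigma=(i_1,\ldots,i_N)$, in each of which the entries differ by at most $1$. Let $\sfw_\sigma$ be the product of $\sfw_{i_1},\ldots,\sfw_{i_N}$ over the $N$ blocks, and let $\zeta_\sigma=\max_j\zeta_{i_j}$. As $\zeta_\sigma\le2^\epsilon\zeta_{i_j}$ for all $j$, \eqref{eq:block} gives
\begin{equation}\label{eq:value}
\zeta_\sigma^t\,|\sfw_\sigma|\le2^{n(\Gamma+2\epsilon)} .
\end{equation}

Fix $\x\in\S^n$, with blocks $\x^{(1)},\ldots,\x^{(N)}$. Given $\sigma$, draw a random word $Y$ with independent blocks, the $j$th block being $\y$ with probability proportional to $K_{\zeta_{i_j}}(\x^{(j)},\y)\sfw_{i_j}(\y)$. Let $d$ be the Hamming distance. The normalizing constants are at least $1$, so
\begin{equation}\label{eq:prob}
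\Pr[Y=\y]\le\zeta_\sigma^{d(\x,\y)}\sfw_\sigma(\y)\qquad\text{for all }\y\in\S^n.
\end{equation}
For the first $\sigma$ in the list, each block is changed with probability at most $\zeta_k2^m\le\tau/2$, so the mean of $d(\x,Y)$ is at most $\tau n/2$. The mean changes by at most $m$ from one $\sigma$ to the next, and the variance is always at most $mn$.

Take the last $\sigma$ for which the mean is at most $t-n^{2/3}$. Either $\zeta_\sigma=1$, or the mean exceeds $t-n^{2/3}-m$. By Chebyshev's inequality, with probability at least $\frac12$ we have both $Y\in\Phi_t(\x)$ and $\zeta_\sigma^{d(\x,Y)}\le\zeta_\sigma^t\,\zeta_k^{-3n^{2/3}}$. In view of \eqref{eq:prob}, the function
$$
2\,\zeta_k^{-3n^{2/3}}\sum_\sigma\zeta_\sigma^t\,\sfw_\sigma ,
$$
which does not depend on $\x$, is a fractional covering. By \eqref{eq:value}, its value is at most $2^{n(\Gamma+2\epsilon)+o(n)}$.
\end{proof}

\section{The Optimal $z$-Covering for $z\le13/30$}\label{sec:small}

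We look for a $z$-covering that meets every constraint with equality. Define polynomials $g_k\in\R[\xi]$ by
$$
g_{-1}=g_0=1,\qquad g_{k+1}=g_{k-1}-z\xi g_k\quad(k\ge0).
$$
By Pascal's rule, $g_k=\sum_{\ell\ge0}\binom{\lfloor(k+\ell)/2\rfloor}{\ell}(-z\xi)^\ell$ for $k\ge0$. Let $\Lambda_0$ and $\Lambda_1$ be the linear operators on $\R[\xi]$ with $\Lambda_0\xi^k=g_k$ and $\Lambda_1\xi^k=g_{k+1}$. They satisfy
\begin{equation}\label{eq:relations}
\begin{gathered}
\Lambda_01=1,\qquad\Lambda_11=1-z\xi,\\
\Lambda_0(\xi f)=\Lambda_1f,\qquad\Lambda_1(\xi f)=\Lambda_0f-z\xi\Lambda_1f .
\end{gathered}
\end{equation}
For $\y\in\S^n$, set
$$
f_\y=\Lambda_{y'_n}\cdots\Lambda_{y'_3}\Lambda_{y'_2}1,\qquad\sfw_z(\y)=f_\y(1).
$$
This formula is suggested by applying the inversion theorem of Cartier and Foata \cite{CF69} to the kernel $K_z$, and it resembles the matrix product solutions of exclusion processes \cite{DEHP93}. We verify it directly.

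\begin{lemma}\label{lem:inverse}
For all $z\in(0,1]$ and $\x\in\S^n$, we have $\sum_\y K_z(\x,\y)\,\sfw_z(\y)=1$.
\end{lemma}

\begin{proof}
Let $p$ and $q$ be the sums of $K_z(\x,\y)f_\y$ over the words $\y$ with $y_n=x_n$ and with $y_n\ne x_n$, respectively. We show by induction on $n$ that $p+\xi q=1$. The lemma follows on setting $\xi=1$.

For $n=1$ we have $p=1$ and $q=0$. Now append a bit $x_{n+1}$, and let $\tilde p,\tilde q$ be the new sums. Position $n+1$ can be changed only if $x_{n+1}\ne x_n$ and $y_n=x_n$. If $x_{n+1}=x_n$, then $\tilde q=0$ and
$$
\tilde p=\Lambda_0p+\Lambda_1q=\Lambda_0(p+\xi q)=1 .
$$
If $x_{n+1}\ne x_n$, then substituting $p=1-\xi q$ and using \eqref{eq:relations} gives
$$
\tilde q=z\Lambda_0p=z(1-\Lambda_1q),\qquad
\tilde p=\Lambda_1p+\Lambda_0q=1-z\xi+z\xi\Lambda_1q .
$$
In both cases $\tilde p+\xi\tilde q=1$.
\end{proof}

The operators $\Lambda_0,\Lambda_1$ have entries of both signs, and $\sfw_z$ does take negative values when $z$ is large. For example, $\sfw_z(010)=1-2z+z^2-z^3$ is negative at $z=0.6$. The following lemma is proved in Appendix~A.

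\begin{lemma}\label{lem:positive}
If $0<z\le13/30$, then $\sfw_z(\y)>0$ for all $n$ and all $\y\in\S^n$.
\end{lemma}

So $\sfw_z$ is a $z$-covering in this range. Its optimality comes from a symmetry of the model. Let $\bar\x=\x\oplus0101\cdots$, so that the derivative of $\bar\x$ is the complement of $\x'$. Suppose that $E\in\cI(\x)$ takes $\x$ to $\y$. For $j\in E$ we have $j-1\notin E$, and hence $y_j=x_{j-1}=y_{j-1}$. Therefore $E\in\cI(\bar\y)$, and $E$ takes $\bar\y$ to $\bar\x$. Since $\x\mapsto\bar\x$ is an involution, it follows that
$$
K_z(\x,\y)=K_z(\bar\y,\bar\x).
$$
By Lemma~\ref{lem:inverse}, we then have $\sum_\x\sfw_z(\bar\x)K_z(\x,\y)=1$ for every $\y$. If $\sfw_z\ge0$, any $z$-covering $\sfw$ therefore satisfies
$$
|\sfw|=\sum_\x\sfw_z(\bar\x)\sum_\y K_z(\x,\y)\,\sfw(\y)\ \ge\ \sum_\x\sfw_z(\bar\x)=|\sfw_z| .
$$

It remains to evaluate $|\sfw_z|$. In the basis $1,\xi,\xi^2,\ldots$, the operator $\Lambda=\Lambda_0+\Lambda_1$ has the matrix
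\begin{equation}\label{eq:A}
A(z)=\begin{pmatrix}
2&2&2&2&\cdots\\
-z&-2z&-3z&-4z&\cdots\\
0&z^2&2z^2&4z^2&\cdots\\
0&0&-z^3&-2z^3&\cdots\\
\vdots&\vdots&\vdots&\vdots&\ddots
\end{pmatrix},
\end{equation}
whose entry in row $\ell\ge0$ and column $k\ge0$ is
$$
(-z)^\ell\left[\binom{\lfloor(k+\ell)/2\rfloor}{\ell}+\binom{\lfloor(k+\ell+1)/2\rfloor}{\ell}\right].
$$
Each derivative belongs to two words, and $(\Lambda f)(0)=2f(1)$ for every $f$. Hence $|\sfw_z|=2(\Lambda^{n-1}1)(1)=(\Lambda^n1)(0)$. We have thus solved the weighted program at every block length.

\begin{theorem}\label{thm:exact}
For $0<z\le13/30$ and every $n\ge1$, the function $\sfw_z$ is an optimal $z$-covering, and $Z_n(z)=\bigl(A(z)^n\bigr)_{00}$.
\end{theorem}

The growth rate of $Z_n(z)$ is identified by the next lemma, which is proved in Appendix~B.

\begin{lemma}\label{lem:eigen}
Let $0<z\le13/30$, and let $A(z)$ act on the sequences $(c_k)_{k\ge0}$ with $\sum_k2^k|c_k|<\infty$.
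\begin{itemize}
\item[(a)] $A(z)$ has exactly one eigenvalue $\lambda(z)$ of modulus at least $5/4$. It is positive and continuous in $z$, and $F(z)=\log_2\lambda(z)$.
\item[(b)] $\lambda(3/8)>1.6751$.
\end{itemize}
\end{lemma}

\section{An Upper Bound on $F(z)$ for Larger $z$}\label{sec:large}

For $z>13/30$ we do not determine $F(z)$. Instead, we construct coverings good enough to show that these values of $z$ contribute nothing to $C(\tau)$ beyond the rate $1/2$.

\begin{lemma}\label{lem:cover}
Let $0<z\le1$ and $\theta,\theta'\ge0$. Put $\beta=\theta+\theta'$ and $\gamma=\theta\theta'$. Suppose that $\beta\le1-z$ and
\begin{align}
\beta(1-z+z^3)-\gamma(1-z^2)&\ge(1-z)^2,\label{eq:cond1}\\
(1-z)(1-z-\beta)+\gamma&\le z^3(1-z).\label{eq:cond2}
\end{align}
Then $F(z)\le\log_2(1+u)$, where $u$ is the positive root of $u^2+(1+z-\beta)u=1-\gamma$.
\end{lemma}

\begin{proof}
Define $W$ on binary strings by $W(\emptyset)=1$, $W(1)=1-z$, $W(0\bb)=W(\bb)$, and
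$$
W(10\bb)=W(\bb)-zW(1\bb),\qquad W(11\bb)=\beta W(1\bb)-\gamma W(\bb).
$$
We have $W(11\bb)-\theta W(1\bb)=\theta'\,[W(1\bb)-\theta W(\bb)]$ and $\theta\le\beta\le1-z$. Induction on the length of $\bb$ therefore gives
\begin{equation}\label{eq:Wbounds}
0\le\theta W(\bb)\le W(1\bb)\le W(\bb).
\end{equation}
We claim that $\y\mapsto W(\y')$ is a $z$-covering. The sums
$$
G(\x')=\sum_\y K_z(\x,\y)W(\y'),\qquad H(\x')=\sum_\y K_z(\x,\y)W(1\y')
$$
depend only on $\x'$, and $H\le G$ by \eqref{eq:Wbounds}. Put $\Delta=H-\theta G$ and $c=1-z-\theta\ge0$. We prove by induction on the length of the string that
\begin{equation}\label{eq:GH}
G\ge1\qquad\text{and}\qquad\Delta\ge c .
\end{equation}
Note that \eqref{eq:GH} implies $H\ge1-z$, and that \eqref{eq:cond2} can be rewritten as
\begin{equation}\label{eq:cond2b}
\theta'c+zc+z^3(1-z)\ge c .
\end{equation}
For the empty string, $G=1$ and $\Delta=c$. For the string $1$, we have $G=1$ and $\Delta=\theta'c+zc+z^3\ge c$. Every other string has one of the three forms below. Here the \emph{outputs} of a string $\x'$ are the strings $\y'$, counted with weight $K_z(\x,\y)$, and $\bc$ ranges over the outputs of $\bb$.

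\smallskip
\underline{The string $0\bb$}.\ \ The outputs are $0\bc$. So $G(0\bb)=G(\bb)$ and
$$
\Delta(0\bb)=(1-\theta)G(\bb)-zH(\bb)\ge c\,G(\bb)\ge c .
$$

\underline{The string $10\bb$}.\ \ The outputs are $10\bc$, and $01\bc$ with an extra factor $z$. So $G(10\bb)=G(\bb)$ and
$$
\Delta(10\bb)=\bigl[\theta'-\gamma(1-z^2)\bigr]G(\bb)+z\bigl[1-\beta(1+z)\bigr]H(\bb).
$$
Both brackets are non-negative. Inserting $G(\bb)\ge1$ and $H(\bb)\ge1-z$, we get $\Delta(10\bb)\ge c$ from \eqref{eq:cond1}.

\smallskip
\underline{The string $11\bb$}.\ \ The outputs are those of $1\bb$ prefixed by $1$, and $00\bc$ with an extra factor $z$. So $G(11\bb)=H(1\bb)+zG(\bb)\ge1$ and
$$
\Delta(11\bb)=\theta'\Delta(1\bb)+zc\,G(\bb)+z^3H(\bb),
$$
which is at least $c$ by \eqref{eq:cond2b}.

\smallskip
This proves the claim. The value of the covering is $2a_{n-1}$, where $a_m$ and $a'_m$ denote the sums of $W(\bb)$ and $W(1\bb)$ over $\bb\in\S^m$. These satisfy
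$$
a_{m+1}=a_m+a'_m,\qquad a'_{m+1}=(1-\gamma)a_m+(\beta-z)a'_m .
$$
The matrix of this recursion has real eigenvalues and non-negative trace, and its larger eigenvalue is $1+u$. Hence $a_m=O((1+u)^m)$.
\end{proof}

We use two choices of parameters. For $13/30\le z\le1/2$, take
\begin{equation}\label{eq:choice1}
\beta=(1-z)(1-z^3),\qquad\gamma=z^4(1-z).
\end{equation}
Then \eqref{eq:cond1} and \eqref{eq:cond2} hold with equality. Real $\theta,\theta'\ge0$ with this sum and product exist, because $(1-z)(1-z^3)^2\ge\frac{49}{128}>4z^4$. For $1/2\le z\le1$, take
\begin{equation}\label{eq:choice2}
\beta=\frac{(1-z)^2}{1-z+z^3},\qquad\gamma=0 .
\end{equation}
Then \eqref{eq:cond1} holds with equality. The other hypotheses hold because $1-z-\beta=z^3(1-z)/(1-z+z^3)$ lies in $[0,z^3]$. Estimating the root $u$ for these two choices, as we do in Appendix~B, gives the bound that we need.

\begin{lemma}\label{lem:line}
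Let $\tau_1=0.1726$. For $13/30\le z\le1$, we have $F(z)\le\frac12-\tau_1\log_2z$.
\end{lemma}

\section{The List-Decoding Capacity}\label{sec:capacity}

\begin{theorem}\label{thm:main}
Let $\lambda(z)$ be the leading eigenvalue of the matrix \eqref{eq:A}, as in Lemma~\ref{lem:eigen}. For every $\tau\in(0,\frac12]$,
\begin{align*}
C(\tau)&=\lim_{n\to\infty}\frac1n\log_2M^*(n,\lceil\tau n\rceil)\\
&=\max\Bigl\{\frac12,\ \max_{0<z\le13/30}\bigl[\log_2\lambda(z)+\tau\log_2z\bigr]\Bigr\}.
\end{align*}
In particular, $C(\tau)=\frac12$ if and only if $\tau\ge\tau_c$, where
$$
\tau_c=\max_{0<z\le13/30}\frac{\log_2\lambda(z)-\frac12}{\log_2(1/z)}\ >\ 0.1726 .
$$
\end{theorem}

\begin{proof}
We use Proposition~\ref{prop:legendre}. By Lemma~\ref{lem:eigen}(a), the range $z\le13/30$ contributes the inner maximum, and $C(\tau)\ge\frac12$ because $M(n,t)\ge2^{\lfloor n/2\rfloor}$. It remains to show that no $z>13/30$ contributes more. For such a $z$, Lemma~\ref{lem:line} gives
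\begin{equation}\label{eq:largez}
F(z)+\tau\log_2z\le\frac12+(\tau_1-\tau)\log_2\frac1z .
\end{equation}
If $\tau\ge\tau_1$, the right-hand side is at most $\frac12$. Suppose that $\tau<\tau_1$. By Lemma~\ref{lem:eigen}(b),
\begin{equation}\label{eq:38}
\lambda(3/8)>1.6751>\sqrt2\,(8/3)^{\tau_1}=1.67508\ldots
\end{equation}
Since $z>3/8$, the right-hand side of \eqref{eq:largez} is at most
$$
\frac12+(\tau_1-\tau)\log_2\frac83\ <\ \log_2\lambda(3/8)+\tau\log_2\frac38 ,
$$
which does not exceed the inner maximum. This proves the formula. The description of the threshold follows from it, and \eqref{eq:38} shows that $\tau_c>\tau_1$.
\end{proof}

By Proposition~\ref{prop:list}, lists of size $L$ already achieve the asymptotic rate $C(\tau)-\frac1{L+1}$, while every rate above $C(\tau)$ requires lists of exponential size.

The eigenvalue is easy to evaluate from a small upper-left corner of $A(z)$. Numerically, $\lambda(3/8)\approx1.67527$ and $\tau_c\approx0.1727$, the maximum being attained near $z=0.376$. Table~\ref{table} compares $C(\tau)$ with the lower bound of \cite{MBK11} and with the asymptotic form of Theorem~\ref{thm:conj}, which was computed in \cite[Section~7]{KZ13}. In the tabulated range, the lower bound is the larger of $\frac12$ and $1-(1-\tau)\sfh(\frac\tau{1-\tau})$, where $\sfh$ is the binary entropy function. These numerical approximations are not used in any proof.

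\begin{table}[ht]
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|}\hline
$\tau$&0.05&0.10&0.125&0.15&0.17&0.20\\\hline\hline
Lower bound of \cite{MBK11}&0.717&0.547&0.500&0.500&0.500&0.500\\\hline
$C(\tau)$&0.763&0.629&0.578&0.534&0.504&0.500\\\hline
Upper bound of Theorem~\ref{thm:conj}&0.768&0.649&0.613&0.590&0.585&0.585\\\hline
\end{tabular}
\end{center}
\caption{The list-decoding capacity and two bounds on it, to three decimal places.}
\label{table}
\end{table}

\section{Concluding Remarks}\label{sec:conclusion}

Theorem~\ref{thm:main} says how much can be stored in the grain model when the decoder may output a short list. It also marks the limit of the covering method of \cite{KZ13}: fractional coverings of the balls $\Phi_t(\x)$ yield the bound $R(\tau)\le C(\tau)$, and cannot yield a smaller one.

This limit differs from $R(\tau)$. Since $R(\tau)=\frac12$ for $\tau\ge\frac18$ \cite{SR15}, we have $C(\tau)>R(\tau)$ throughout the interval $\frac18\le\tau<\tau_c$. There, writing each bit twice is asymptotically optimal for unique decoding, but is beaten by codes with a constant list size.

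We have not determined $R(\tau)$ for small $\tau$. Also, the codes that achieve $C(\tau)$ come from a random selection, and it would be of interest to find explicit ones with efficient decoders.

\section*{Appendix A}

This appendix proves Lemma~\ref{lem:positive}. Throughout, $0<z\le z_0=13/30$. We write $[\epsilon]$ for a quantity of absolute value at most $\epsilon$, and $s^-$ for $\max\{-s,0\}$.

For $f=\sum_kc_k\xi^k$, let $T_j(f)=\sum_{k\ge j}c_k$. Then $T_0(f)=f(1)$ and
$$
f=T_0(f)+\sum_{k\ge1}T_k(f)\,(\xi^k-\xi^{k-1}).
$$
Put $\delta_k=g_k-g_{k-1}$. Then $\delta_0=0$, $\delta_{k+1}=\delta_{k-1}-z\xi\delta_k$ for $k\ge1$, and
$$
\delta_1=-z\xi,\quad\delta_2=z^2\xi^2,\quad\delta_3=-z\xi-z^3\xi^3,\quad\delta_4=2z^2\xi^2+z^4\xi^4 .
$$
All non-zero coefficients of $\delta_k$ have the sign $(-1)^k$, and their absolute values increase with $z$. The coefficient of $\xi$ is $-z$ for odd $k$ and $0$ for even $k$. Writing $a_{jk}=|T_j(\delta_k)|$, we have $a_{0k}=a_{1k}$, and the recursion gives
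\begin{equation}\label{eq:gf}
\sum_{k\ge1}a_{jk}16^{-k}=\frac{\eta^j}{1-\eta}\quad(j\ge1),\qquad\text{where }\eta=\frac{16z}{255}.
\end{equation}

Suppose that $f(1)=1$, and write $s_k=T_k(f)$. Then
$$
\Lambda_0f=1+\sum_{k\ge1}s_k\delta_k,\qquad\Lambda_1f=1+\delta_1+\sum_{k\ge1}s_k\delta_{k+1}.
$$
We say that $f$ has \emph{tail $\nu$} if $|s_k|\le16^{4-k}\nu$ for all $k\ge4$. In that case, the terms with $k\ge4$ contribute at most $\nu\sum_{k\ge4}a_{j,k+b}16^{4-k}$ in absolute value to $T_j(\Lambda_bf)$. These sums increase with $z$, and we evaluate them at $z_0$ by \eqref{eq:gf}. Abbreviate $T_j=T_j(\Lambda_bf)$ and $r=T_0$. For $b=0$, we obtain
\begin{align*}
r&=1-zs_1+z^2s_2-(z+z^3)s_3+[0.46\nu],\\
T_2&=z^2s_2-z^3s_3+[0.46\nu],\\
T_3&=-z^3s_3+[0.06\nu],\\
T_j&=[0.04\cdot16^{4-j}\nu]\qquad(j\ge4).
\end{align*}
For $b=1$, with $h=r-T_2$, we obtain
\begin{align*}
h&=1-z\bigl(1+s_2+[\tfrac{256}{255}\nu]\bigr),\\
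T_2&=z^2s_1-z^3s_2+(2z^2+z^4)s_3+[0.31\nu],\\
T_3&=-z^3s_2+z^4s_3+[0.31\nu],\\
T_4&=z^4s_3+[0.03\nu],\\
T_j&=[0.26\cdot16^{4-j}\nu]\qquad(j\ge5).
\end{align*}
In both cases $T_1=r-1$, because $\Lambda_bf$ has constant term $1$.

Let $\cP_0$ be the set of polynomials $f$ with $f(1)=1$, tail $0.0007$, and
$$
-0.32\le s_1\le0.457,\quad-0.211\le s_2\le0.042,\quad-0.014\le s_3\le0.006 .
$$
Let $\cP_1$ be the set of polynomials $f$ with $f(1)=1$, tail $0.0135$, and
$$
\ell(s_2)\le s_1\le s_2,\quad-0.9\le s_2\le0.14,\quad-0.055\le s_3\le0.14 ,
$$
where $\ell(s)=\max\{2s-1,-2.1\}$. The constant polynomial $1$ lies in $\cP_0$. Lemma~\ref{lem:positive} therefore follows by induction from the following claim.

\medskip
\emph{If $f\in\cP_0\cup\cP_1$ and $b\in\{0,1\}$, then $r>0$ and $r^{-1}\Lambda_bf\in\cP_b$.}
\medskip

For $b=1$, the conditions that $\cP_1$ imposes on the first coordinate of $r^{-1}\Lambda_1f$, and the upper bound on the second, amount to
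\begin{equation}\label{eq:target}
\tfrac12\le h\le1,\qquad r\ge\tfrac1{3.1},\qquad0.86\,T_2\le0.14\,h .
\end{equation}

\underline{Case I: $f\in\cP_0$, $b=0$}.\ \ Bounding each term separately gives
$$
0.758\le r\le1.16,\qquad-0.041\le T_2\le0.01,\qquad|T_3|\le0.0012 .
$$
Hence $-0.32\le1-1/r\le0.14$. The remaining conditions follow on dividing by $r$.

\medskip
\underline{Case II: $f\in\cP_1$, $b=0$}.\ \ From $s_1\le s_2\le0.14$, $s_2\le\frac12(s_1+1)$ and $s_1\ge-2.1$, we get
$$
-0.035\le-zs_1+z^2s_2\le2.1z-0.55z^2\le0.80673 .
$$
Consequently,
$$
0.8867\le r\le1.8413,\quad-0.1867\le T_2\le0.037,\quad-0.0123\le T_3\le0.0053 .
$$
Thus $-0.13\le1-1/r\le0.457$, and dividing by $0.8867$ gives the required bounds on $T_2/r$ and $T_3/r$. The tail condition holds since $0.04\cdot0.0135/0.8867<0.0007$.

\medskip
\underline{Case III: $f\in\cP_0$, $b=1$}.\ \ Here
$$
1\ge h\ge1-z_0(1.001+s_2)\ge0.548,\qquad-0.07\le T_2\le0.0885+0.0814\,s_2^- .
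$$
So $r=h+T_2\ge0.478$. Comparing the bounds on $h$ and $T_2$ at $s_2=-0.211$, $0$ and $0.042$ gives $0.86\,T_2\le0.14\,h$. Thus \eqref{eq:target} holds. We also have $|T_3|\le0.018$ and $|T_4|\le0.0006$, and the remaining conditions follow on dividing by $r$.

\medskip
\underline{Case IV: $f\in\cP_1$, $b=1$}.\ \ For each $s_2\in[-0.9,0.14]$, the function $z^2\ell(s_2)-z^3s_2$ decreases on $(0,z_0]$. Hence $h\le1$, $h\ge h_*$, $T_2\ge T_*$ and $r\ge r_*=h_*+T_*$, where
$$
h_*=1-z_0(1.0136+s_2),\qquad T_*=z_0^2\,\ell(s_2)-z_0^3s_2-0.0268 .
$$
The constant $0.0268$ consists of $0.0226$ for the term in $s_3$ and $0.0042$ for the tail. The functions $h_*,T_*,r_*$ are affine in $s_2$ on $[-0.9,-0.55]$ and on $[-0.55,0.14]$. Their values at the endpoints, rounded down, are as follows.
\begin{center}
\begin{tabular}{|c||c|c|c|}\hline
$s_2$&$-0.9$&$-0.55$&$0.14$\\\hline\hline
$h_*$&$0.9507$&$0.7991$&$0.5001$\\\hline
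$T_*$&$-0.3479$&$-0.3764$&$-0.1734$\\\hline
$r_*$&$0.6028$&$0.4227$&$0.3267$\\\hline
\end{tabular}
\end{center}
The table shows that $h\ge\frac12$, that $r\ge0.3267>\frac1{3.1}$, and that $T_2+0.9r\ge T_*+0.9r_*\ge0$. Since $s_1\le s_2$,
$$
T_2\le0.14(z^2-z^3)+0.14(2z^2+z^4)+0.0042\le0.077,
$$
which completes the verification of \eqref{eq:target}. Next,
$$
-0.055\,r\le-0.0176\le T_3\le z_0^3s_2^-+0.0092\le0.14\,r_*\le0.14\,r .
$$
As $s_2^-$ is convex, the comparison with $0.14\,r_*$ needs checking only at the three tabulated points.

We finish with the tail. If $s_3\le0$, then $|T_4|\le0.0024<0.0135\,r$. If $s_3>0$, put $X=(2z^2+z^4)s_3\le0.0576$. The allowance of $0.0226$ is then not needed, so $r\ge0.349+X$, and
$$
|T_4|\le0.086X+0.00041\le0.0135\,(0.349+X)\le0.0135\,r .
$$
For $j\ge5$, the bound on $T_j/r$ holds because $r>0.26$. This proves the claim. \qed

\section*{Appendix B}

\emph{Proof of Lemma~\ref{lem:eigen}}. We identify sequences with power series, and use the coordinates $T_0$ and $\bv=(T_1,T_2,\ldots)$ of Appendix~A. Put $\|\bv\|=\sum_{j\ge1}2^{j-1}|T_j|$. The norm $|T_0|+\|\bv\|$ is equivalent to $\sum_k2^k|c_k|$. Since $\Lambda1=2-z\xi$ and $\Lambda(\xi^k-\xi^{k-1})=\delta_k+\delta_{k+1}$, the operator $\Lambda$ acts by
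$$
(T_0,\bv)\longmapsto\bigl((2-z)T_0+\mu(\bv),\ -zT_0\be_1+B\bv\bigr).
$$
Here $\be_1=(1,0,\ldots)$, the matrix $B$ has entries $B_{jk}=T_j(\delta_k+\delta_{k+1})$, and the functional $\mu$ is given by the first row of $B$. We claim that
\begin{equation}\label{eq:norms}
\|B\|\le0.9,\qquad\|\mu\|\le\tfrac14 .
\end{equation}

The first two columns of $B$ have norms $z+z^2$ and $z+z^2+3z^3$, both less than $0.9$. In general, column $k$ has norm at most $d_k+d_{k+1}$, where $d_k$ is the value of $|\delta_k(2)|$ at $z=z_0$. We have $d_{k+1}=d_{k-1}+2z_0d_k$, with $d_2\approx0.751$, $d_3\approx1.518$ and $d_4\approx2.066$. By induction, $d_k\le d_{k+1}\le2d_k$ for $k\ge3$. So column $k$ has norm at most $0.9\cdot2^{k-1}$ for every $k$, which gives the first bound. For the second, $|B_{11}|=z-z^2\le\frac14$ and $|B_{12}|=z-z^2+z^3\le\frac12$. For $k\ge3$, we have $|B_{1k}|=|a_{1k}-a_{1,k+1}|\le2^{k-3}$, because $a_{13},a_{14}\le1$ and $a_{1,k+1}=a_{1,k-1}+za_{1k}$. This proves \eqref{eq:norms}.

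\smallskip
(a) A complex number $\lambda$ with $|\lambda|>0.9$ is an eigenvalue if and only if it is a zero of
$$
\psi(\lambda)=\lambda-(2-z)+z\,\mu\bigl((\lambda-B)^{-1}\be_1\bigr).
$$
For $|\lambda|\ge5/4$, the last term has modulus at most $z_0/(4\cdot0.35)<0.31$. On the circle $|\lambda|=5/4$, and on all large circles, we have $|\lambda-(2-z)|>0.316$. By Rouch\'e's theorem, $\psi$ has exactly one zero $\lambda(z)$ in $|\lambda|\ge5/4$, and this zero is simple. It is therefore real and continuous in $z$. It is positive because it lies within $0.31$ of $2-z$.

Block inversion of $\lambda-\Lambda$ gives $\sum_{n\ge0}T_0(\Lambda^n1)\lambda^{-n-1}=1/\psi(\lambda)$ for large $|\lambda|$. Hence
$$
T_0(\Lambda^n1)=\frac{\lambda(z)^n}{\psi'(\lambda(z))}+O\bigl((5/4)^n\bigr).
$$
By Theorem~\ref{thm:exact}, $Z_n(z)=2T_0(\Lambda^{n-1}1)$, and so $F(z)=\log_2\lambda(z)$.

\smallskip
(b) Let $z=3/8$ and $\lambda=1.6751$. Since $\psi$ is positive for large real arguments, it suffices to show that $\psi(\lambda)<0$. We have $\psi(\lambda)=0.0501-\mu(\bv)$, where $\bv$ solves $(\lambda-B)\bv+z\be_1=0$. To six decimal places, the non-zero rows of the first three columns of $B$ are
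$$
\begin{pmatrix}
-0.234375&-0.287109&-0.126709\\
0.140625&0.087891&0.248291\\
0&-0.052734&-0.032959\\
0&0&0.019775
\end{pmatrix}.
$$
For $\tilde\bv=(-0.19385,\,-0.01709,\,0.00053,\,0,\ldots)$, direct multiplication gives
$$
\mu(\tilde\bv)>0.05027,\qquad\|(\lambda-B)\tilde\bv+z\be_1\|<0.00012 .
$$
By \eqref{eq:norms}, $|\mu(\bv)-\mu(\tilde\bv)|<0.00012/(4\cdot0.775)<0.00004$. Thus $\psi(\lambda)<0$. \qed

\bigskip

\emph{Proof of Lemma~\ref{lem:line}}. Let $\kappa(z)=\sqrt2\,z^{-\tau_1}$. We must show that the root $u$ of Lemma~\ref{lem:cover} satisfies $1+u\le\kappa(z)$. The function $\kappa$ is convex, so it lies above each of its tangents.

\medskip
\underline{$z_0\le z\le1/2$}.\ \ We use \eqref{eq:choice1}. Since $\kappa(z_0)>1.6338$ and $\kappa'(z_0)>-0.66$, we have $\kappa(z)-1\ge u_*$, where $u_*=0.9198-0.66z>0$. With $v=u_*+z$,
$$
\chi(z):=u_*^2+(1+z-\beta)u_*-(1-\gamma)=v^2-z^2+z^3(1-z)v-1 .
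$$
We have $\chi(z_0)>0.0002$, and on the whole interval
\begin{align*}
\chi'(z)&=(0.68v-2z)+z^2(3-4z)v+0.34z^3(1-z)\\
&\ge-0.259+0.253+0.015>0 .
\end{align*}
Here the first term is bounded by its value at $1/2$, and the other two by their values at $z_0$. Hence $\chi>0$, and $u<u_*$.

\medskip
\underline{$1/2\le z\le1$}.\ \ We use \eqref{eq:choice2}. Since $1-z+z^3\ge1-\frac2{3\sqrt3}$, we have $\beta\le1.626(1-z)^2$. Therefore $u\le\bar u(z)$, where
$$
\bar u(z)=\tfrac12\bigl(\sqrt{s^2+4}-s\bigr),\qquad s=1+z-1.626(1-z)^2 .
$$
As a decreasing convex function of a concave function, $\bar u$ is convex. On any interval, it is thus enough to compare $1+\bar u$ with one tangent of $\kappa$ at the two endpoints. The table below does this, with $1+\bar u$ rounded up and the tangent rounded down.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Interval&Tangent taken at&$1+\bar u$ at the endpoints&Tangent at the endpoints\\\hline\hline
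$[0.5,\,0.65]$&$0.5$&$1.5930,\ \ 1.5100$&$1.5939,\ \ 1.5114$\\\hline
$[0.65,\,0.75]$&$0.75$&$1.5100,\ \ 1.4717$&$1.5204,\ \ 1.4862$\\\hline
$[0.75,\,1]$&$1$&$1.4717,\ \ \sqrt2$&$1.4752,\ \ \sqrt2$\\\hline
\end{tabular}
\end{center}
In each row the tangent is at least $1+\bar u$ at both endpoints, which completes the proof. \qed

\end{document}
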